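\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\thmtitle}[1]{\textup{\textsl{(#1):}}}
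\newcommand{\remend}{\hfill$\bullet$}

\title{A short convergence proof for stochastic approximation\\
of CVaR-based variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the projected, penalty-driven, and multiplier-driven algorithms of Verbree and Cherukuri for variational inequalities defined by the conditional value-at-risk (CVaR). We prove all three convergence results by one discrete-time argument: for a monotone map, a compact convex set that stays invariant under small perturbations attracts the biased iterates. What remains for each algorithm is a deterministic check near the solution. No differential equation is involved, and the only limit theorem used is the convergence of nonnegative supermartingales. The resulting sample sizes do not depend on a bound on the iterates. Under strong monotonicity, the first two algorithms reach accuracy $\epsilon$ with $O(\epsilon^{-2})$ samples per iteration.
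\end{abstract}

\section{Introduction}
Equilibria of games with risk-averse players can often be described by a variational inequality (VI) whose map collects the conditional value-at-risk (CVaR) of several random costs. The empirical CVaR is biased. A stochastic approximation (SA) scheme with a fixed sample size can therefore only be expected to approach a neighborhood of the solution. Verbree and Cherukuri~\cite{VC20} proposed three such schemes. Their main result is that, under strict monotonicity, each attains any prescribed accuracy almost surely when enough samples are used. Our aim is a simpler proof of this result.

\subsubsection*{Literature review}
The analysis in~\cite{VC20} first relates the iterates to a perturbed continuous-time system, through theorems from~\cite{KC78,KY97} or adaptations of their proofs, and then studies the stability of that system. The sequel~\cite{VC22} follows the same route. It extends the result on the projected algorithm to bounded sample sizes, and its thresholds for a penalty scheme depend on a bound on the iterates. A recent general treatment of persistent bias~\cite{PSM26} uses asymptotic pseudo-trajectories of a differential inclusion together with a global input-to-state Lyapunov function. Direct proofs based on the Robbins--Siegmund lemma~\cite{RS71} are standard when the bias is absent or is summable against the step-sizes~\cite{JX08,KV23}. Neither condition is available here.

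Our argument borrows several ideas. Using the squared distance to a convex set as an almost supermartingale goes back to Blackwell~\cite{Bl56}. Steering the nearest point of an invariant set toward the state is a form of the extremal shift of Krasovskii and Subbotin~\cite{KS88}. Lemma~\ref{le:compact} is the compactness argument behind the Finsler--Debreu lemma~\cite{De52}. Quadratic Lyapunov functions with a primal-dual cross term appear in~\cite{QL19} and, for projected dynamics, in~\cite{Yi26}. Bounding the error of the empirical CVaR through distribution functions is the approach of~\cite{PB22}.

\subsubsection*{Statement of Contributions}
We give complete proofs of the three convergence results \cite[Propositions IV.1, IV.3, and IV.6]{VC20}. The passage to continuous time and the global stability analysis are both replaced by the expansion of one square (Lemma~\ref{le:attract}). Each algorithm then needs only a small invariant set, which is a ball for the first two and an ellipsoid for the third. The argument also yields thresholds that are independent of the size of the iterates, approximate convergence of the multipliers, and a smaller sample bound for the penalty-driven algorithm.

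\subsubsection*{Organization}
Section~\ref{sec:prelim} collects definitions and three elementary lemmas, and Section~\ref{sec:problem} fixes the assumptions. The convergence proofs are in Section~\ref{sec:algs}, and Section~\ref{sec:concl} concludes. Since the algorithms are unchanged, we refer to~\cite{VC20} for simulations.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $[x]_+$ for the componentwise positive part. The projection $\Pi_\KK$ onto a nonempty closed convex set $\KK$ is nonexpansive, and $(\Pi_\KK(x)-z)^\top(x-\Pi_\KK(x))\ge0$ for $z\in\KK$. We set $\dist(x,\KK):=\norm{x-\Pi_\KK(x)}$ and abbreviate ``almost surely'' to a.s.

\subsection{Variational inequalities and KKT points}
A point $h^*\in\HH$ solves $\VI(F,\HH)$ if $(h-h^*)^\top F(h^*)\ge0$ for every $h\in\HH$. The map $F:\real^n\to\real^n$ is \emph{monotone} if $(h-h')^\top(F(h)-F(h'))\ge0$ for all $h,h'$. It is \emph{strictly monotone} if this quantity is positive for $h\ne h'$, and \emph{strongly monotone} with constant $c_F>0$ if it is at least $c_F\norm{h-h'}^2$. A continuous, strictly monotone $F$ has exactly one solution on a nonempty compact convex set~\cite{FP03}.

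Suppose that
\begin{equation}\label{eq:poly}
\HH=\{h \mid q(h)\le0,\ l(h)=0\},
\end{equation}
with $q:\real^n\to\real^s$ and $l:\real^n\to\real^t$ affine. Put $g:=(q,l)$ and let $A$ be its constant Jacobian. A \emph{KKT point} consists of $h^*\in\HH$ and $y^*=(\lambda^*,\mu^*)\in\real^s_{\ge0}\times\real^t$ with
\begin{equation}\label{eq:kkt}
F(h^*)+A^\top y^*=0,\qquad \lambda^{*\top}q(h^*)=0.
\end{equation}
The \emph{linear independence constraint qualification} (LICQ) holds at $h^*$ if the rows of $A$ indexed by $\{j\mid g_j(h^*)=0\}$ are linearly independent.

\subsection{Conditional Value-at-Risk}
For $\alpha\in(0,1]$ and a real random variable $Z$, let
\[
\CVaR_\alpha[Z]:=\inf_{\tau\in\real}\big\{\tau+\alpha^{-1}\Eb[Z-\tau]_+\big\}.
\]
The estimator $\widehat{\CVaR}{}^N_\alpha[Z]$ is the same functional of the empirical distribution of $N$ independent copies of $Z$.

\begin{lemma}\thmtitle{Error of the empirical CVaR}\label{le:bias}
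If $Z\in[z_1,z_2]$ a.s., then $\CVaR_\alpha[Z]\in[z_1,z_2]$ and
\[
\Eb\big|\widehat{\CVaR}{}^N_\alpha[Z]-\CVaR_\alpha[Z]\big|
\le\frac{z_2-z_1}{\sqrt{\alpha N}}.
\]
\end{lemma}
\begin{proof}
Let $T(r):=\Pb(Z>r)$. The function of $\tau$ being minimized is nonincreasing for $\tau\le z_1$ and increasing for $\tau\ge z_2$. In between, it equals $z_1+\int_{z_1}^\tau 1\,dr+\int_\tau^{z_2}T(r)/\alpha\,dr$. Since $T$ is nonincreasing, the best $\tau$ is where $T$ crosses $\alpha$, and so
\[
\CVaR_\alpha[Z]=z_1+\int_{z_1}^{z_2}\min\{1,T(r)/\alpha\}\,dr.
\]
This gives the first claim. The estimator satisfies the same formula with the empirical tail $\widehat T$. At each $r$,
\[
\big|\min\{1,\widehat T/\alpha\}-\min\{1,T/\alpha\}\big|
\le\frac{|\widehat T-T|}{\max\{\alpha,T\}}.
\]
This is clear if $T\le\alpha$. If $T>\alpha$, the left-hand side is $[1-\widehat T/\alpha]_+\le[1-\widehat T/T]_+$. As $N\widehat T$ is binomial, $\Eb|\widehat T-T|\le\sqrt{T/N}$. Since $\max\{\alpha,T\}\ge\sqrt{\alpha T}$, the right-hand side has mean at most $1/\sqrt{\alpha N}$. Now integrate over $r$.
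\end{proof}

\subsection{Two standard facts}
\begin{lemma}\thmtitle{Almost supermartingales~\cite{RS71}}\label{le:rs}
Let $V_k,U_k,E_k\ge0$ be integrable and adapted to a filtration $\{\FF_k\}$, with $\Eb[V_{k+1}\mid\FF_k]\le V_k-U_k+E_k$. Then, a.s.\ on the event $\sum_kE_k<\infty$, the sequence $V_k$ converges and $\sum_kU_k<\infty$.
\end{lemma}
\begin{proof}
Stop the supermartingale $V_k+\sum_{j<k}(U_j-E_j)$ at the first $k$ with $\sum_{j\le k}E_j>R$. The stopped process is at least $-R$, so it converges a.s. On the event in question, there is an integer $R$ for which stopping never occurs. Hence $V_k+\sum_{j<k}U_j$ converges, and both claims follow.
\end{proof}

\begin{lemma}\thmtitle{Positivity by compactness}\label{le:compact}
Let $\varphi_0\ge0$ and $\varphi_1$ be continuous on a compact set $\Sc$, with $\varphi_1>0$ wherever $\varphi_0=0$. Then there are $c_0,\delta>0$ such that $c\varphi_0+\varphi_1\ge\delta$ on $\Sc$ for all $c\ge c_0$.
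\end{lemma}
\begin{proof}
The relatively open sets $\{c\varphi_0+\varphi_1>0\}$ increase with $c>0$ and cover $\Sc$. One of them, say for $c=c_0$, therefore equals $\Sc$. Let $\delta$ be a positive lower bound of $c_0\varphi_0+\varphi_1$ on $\Sc$.
\end{proof}

\section{Problem statement}\label{sec:problem}
Given measurable costs $C_1,\dots,C_n$ that depend on a decision $h\in\real^n$ and a random vector $u$, let
\[
F_i(h):=\CVaR_\alpha[C_i(h,u)],\qquad i=1,\dots,n.
\]
In a routing game, for example, $h$ lists the path flows, $C_i$ is the cost of path $i$, and the solutions of $\VI(F,\HH)$ are risk-averse Wardrop equilibria~\cite{VC20}.

Each algorithm starts from a given point and uses given step-sizes $\gamma_k>0$ and sample sizes $N_k$. At iteration $k$, it draws $N_k$ fresh independent samples of $u$ and forms the componentwise empirical estimate
\[
\widehat F^{N_k}(h^k)=F(h^k)+\beta^k.
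\]
We let $\FF_k$ be generated by the samples of the earlier iterations. The following assumptions of~\cite{VC20} hold throughout.
\begin{enumerate}
\item[(A1)] $F$ is continuous and strictly monotone, and $\HH$ is nonempty, compact, and convex. The solution of $\VI(F,\HH)$ is denoted by $h^*$.
\item[(A2)] $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\item[(A3)] The errors are bounded with probability one: for some constant $B$, a.s.\ $\norm{\beta^k}\le B$ for all $k$.
\end{enumerate}
The goal is convergence to the $\epsilon$-ball about $h^*$, that is,
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\norm{h^k-h^*}\le\epsilon\quad\text{a.s.}
\end{equation}
(This property is written with $\lim$ in~\cite{VC20}.)

Assumption (A3) controls the bias. Conditionally on $\FF_k$, suppose that $C_i(h^k,u)>F_i(h^k)+B$ with positive probability. With positive probability all $N_k$ samples then exceed this level, and so does their empirical CVaR, contrary to (A3). The lower tail is treated in the same way. Thus $C_i(h^k,u)$ is a.s.\ confined to an interval of length $\Delta:=2B$, and Lemma~\ref{le:bias} gives
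\begin{equation}\label{eq:bias}
\big\|\Eb[\beta^k\mid\FF_k]\big\|\le\Delta\sqrt{\frac{n}{\alpha N_k}}\quad\text{a.s.}
\end{equation}

\begin{remark}\thmtitle{Meaning of boundedness}
Bounds on the iterates are allowed to depend on the sample path below. The bound $B$ is a constant, as in the proofs of~\cite{VC20}, and a path-dependent bound would not suffice. To see this, take $n=\alpha=1$, $\HH=[-1,1]$, and $u$ uniform on $[0,1]$. Let $C(h,u)=h+h^{-4}\mathbf 1\{u\le h^4\}$ for $h\in(0,1]$, and $C(h,u)=h+1$ otherwise. Then $F(h)=h+1$ and $h^*=-1$. Run algorithm~\eqref{eq:proj} below with $h^0=1/2$, $\gamma_k=1/(k+3)$, and $N_k=k+2$. Until some sample satisfies $u\le(h^k)^4$, we have $h^k=1/(k+2)$ and $\beta^k=-1$. Such a sample sends the iterate to $-1$, where it stays with zero error. The errors are therefore bounded on every path. Yet $h^k\to0\ne h^*$ with probability at least $1-\sum_{k\ge0}(k+2)^{-3}>0$. \remend
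\end{remark}

\section{Convergence of the stochastic approximation algorithms}\label{sec:algs}
All three algorithms have the form
\begin{equation}\label{eq:general}
x^{k+1}=\Pi_\KK\big(x^k-\gamma_k(G(x^k)+\beta^k)\big),
\end{equation}
where $\KK$ is closed and convex and $G$ is continuous and monotone. When $x$ includes multipliers, $\beta^k$ is padded with zeros. We compare~\eqref{eq:general} with the deterministic step
\[
z^+:=\Pi_\KK\big(z-\gamma(G(z)+v)\big).
\]
For $\rho>0$, call a nonempty compact convex set $\DD\subseteq\KK$ a \emph{$\rho$-trap} if there is $\bar\gamma>0$ such that $z^+\in\DD$ whenever $z\in\DD$, $\norm v\le\rho$, and $0<\gamma\le\bar\gamma$.

A point of a trap can use $v$ to chase the iterate at speed $\rho$. Monotonicity prevents $G$ from driving the two apart, so a bias smaller than $\rho$ cannot keep the iterate away.

\begin{lemma}\thmtitle{Traps attract the iterates}\label{le:attract}
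Let $\DD$ be a $\rho$-trap, and suppose that $N_k>n\Delta^2/(\alpha\rho^2)$ for all large $k$. Then $\dist(x^k,\DD)\to0$ a.s.\ on the event that $\{x^k\}$ is bounded.
\end{lemma}
\begin{proof}
Since the $N_k$ are integers, \eqref{eq:bias} provides a constant $b<\rho$ with $\norm{\Eb[\beta^k\mid\FF_k]}\le b$ for all large $k$. Consider such $k$, large enough that also $\gamma_k\le\bar\gamma$. Take
\[
z=\Pi_\DD(x^k),\quad e=x^k-z,\quad v=-\rho e/\norm e,\quad\gamma=\gamma_k,
\]
with $v=0$ if $e=0$. Put $V_k:=\dist(x^k,\DD)^2=\norm e^2$ and $M_k:=\norm{G(x^k)}+\max_\DD\norm G+B+\rho$. We have $z^+\in\DD$, the projection is nonexpansive, and $e^\top(G(x^k)-G(z))\ge0$. Therefore
\begin{align*}
V_{k+1}&\le\norm{x^{k+1}-z^+}^2\\
&\le\big\|e-\gamma_k\big(G(x^k)-G(z)+\beta^k-v\big)\big\|^2\\
&\le V_k-2\gamma_ke^\top\beta^k-2\gamma_k\rho\norm e+\gamma_k^2M_k^2.
\end{align*}
By induction, each $x^k$ is a bounded random variable, so all terms are integrable. As $e$ is $\FF_k$-measurable,
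\begin{equation}\label{eq:drift}
\Eb[V_{k+1}\mid\FF_k]\le V_k-2(\rho-b)\gamma_k\sqrt{V_k}+\gamma_k^2M_k^2.
\end{equation}
If $\{x^k\}$ is bounded, then $\sum_k\gamma_k^2M_k^2<\infty$. By Lemma~\ref{le:rs}, a.s.\ on this event $V_k$ converges and $\sum_k\gamma_k\sqrt{V_k}<\infty$. Since $\sum_k\gamma_k=\infty$, the limit is zero.
\end{proof}

It remains to find small traps, which is a deterministic task. Given a target $x^*\in\KK$ and $\epsilon>0$, write
\begin{gather*}
f(z):=(z-x^*)^\top G(z),\\
\BB_\epsilon:=\{z\in\KK\mid\norm{z-x^*}\le\epsilon\},\\
\Sc_\epsilon:=\{z\in\KK\mid\norm{z-x^*}=\epsilon\}.
\end{gather*}
Let $L\ge\rho+\max_{\BB_\epsilon}\norm G$. The projection fixes every point of $\KK$. Hence, for $z\in\BB_\epsilon$ and $\norm v\le\rho$, we have $\norm{z^+-z}\le L\gamma$ and
\begin{equation}\label{eq:step}
\norm{z^+-x^*}^2\le\norm{z-x^*}^2-2\gamma(f(z)-\rho\epsilon)+L^2\gamma^2.
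\end{equation}

\begin{lemma}\thmtitle{Sublevel sets as traps}\label{le:level}
Let $W$ and $\varphi$ be continuous, and let $\DD=\{z\in\KK\mid W(z)\le\eta\}$ be nonempty, compact, and convex. Suppose that $\varphi>0$ at the points of $\DD$ where $W=\eta$, and that for some constant $M$,
\[
W(z^+)\le W(z)-\gamma\varphi(z)+M\gamma^2
\]
whenever $z\in\DD$, $\norm v\le\rho$, and $\gamma>0$. Then $\DD$ is a $\rho$-trap. In particular, $\BB_\epsilon$ is a $\rho$-trap if $f>\rho\epsilon$ on $\Sc_\epsilon$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:compact} on $\DD$ to $\eta-W$ and $\varphi$, with $c=1/\gamma$. For all small $\gamma$ we get $\eta-W+\gamma\varphi\ge\gamma\delta\ge M\gamma^2$ on $\DD$, so $W(z^+)\le\eta$. The last claim follows from~\eqref{eq:step}.
\end{proof}

We begin with the \emph{projected algorithm}
\begin{equation}\label{eq:proj}
h^{k+1}=\Pi_\HH\big(h^k-\gamma_k\widehat F^{N_k}(h^k)\big).
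\end{equation}
The next result contains \cite[Proposition IV.1]{VC20} and its extension \cite[Proposition IV.1]{VC22}.

\begin{proposition}\thmtitle{Projected algorithm}\label{pr:proj}
For every $\epsilon>0$ there is $N_\epsilon$ such that the iterates of~\eqref{eq:proj} satisfy~\eqref{eq:goal} whenever $N_k\ge N_\epsilon$ for all large $k$. If $N_k\to\infty$, then $h^k\to h^*$ a.s.
\end{proposition}
\begin{proof}
Take $\KK=\HH$, $G=F$, and $x^*=h^*$. By (A1),
\begin{equation}\label{eq:positive}
(h-h^*)^\top F(h)>(h-h^*)^\top F(h^*)\ge0
\end{equation}
for $h\in\HH\setminus\{h^*\}$. By compactness, $f>\rho\epsilon$ on $\Sc_\epsilon$ for some $\rho>0$, so $\BB_\epsilon$ is a $\rho$-trap. The iterates are bounded because $\HH$ is, and Lemma~\ref{le:attract} gives~\eqref{eq:goal}. For the last claim, use $\epsilon=1,\frac12,\frac13,\dots$
\end{proof}

\subsection{Penalty-driven algorithm}
The second scheme replaces the constraint by a restoring term of weight $c\ge0$:
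\begin{equation}\label{eq:pen}
h^{k+1}=h^k-\gamma_k\big(\widehat F^{N_k}(h^k)+c(h^k-\Pi_\HH(h^k))\big).
\end{equation}
The following is \cite[Proposition IV.3]{VC20}.

\begin{proposition}\thmtitle{Penalty-driven algorithm}\label{pr:pen}
For every $\epsilon>0$ there are $d_\epsilon>0$ and $N_\epsilon$ with the following property. If $c\ge d_\epsilon\norm{F(h^*)}$, if $N_k\ge N_\epsilon$ for all large $k$, and if the iterates of~\eqref{eq:pen} are a.s.\ bounded, then~\eqref{eq:goal} holds.
\end{proposition}
\begin{proof}
Take $\KK=\real^n$, $x^*=h^*$, and $G=F+c(I-\Pi_\HH)$. This map is monotone because $\Pi_\HH$ is nonexpansive. We have $f=c\varphi_0+\varphi_1$, where
\begin{align*}
\varphi_0(h)&:=(h-h^*)^\top(h-\Pi_\HH(h))\ge\dist(h,\HH)^2,\\
\varphi_1(h)&:=(h-h^*)^\top F(h).
\end{align*}
If $h\in\Sc_\epsilon$ and $\varphi_0(h)=0$, then $h\in\HH$, and $\varphi_1(h)>0$ by~\eqref{eq:positive}. Lemma~\ref{le:compact} gives $c_0,\delta>0$ with $f\ge\delta$ on $\Sc_\epsilon$ for all $c\ge c_0$. If $F(h^*)\ne0$, set $d_\epsilon=c_0/\norm{F(h^*)}$. If $F(h^*)=0$, then $\varphi_1>0$ on all of $\Sc_\epsilon$, so we take instead $\delta=\min_{\Sc_\epsilon}\varphi_1$ and any $d_\epsilon$. In both cases $\BB_\epsilon$ is a $\rho$-trap for $\rho=\delta/(2\epsilon)$, which does not depend on $c$. Apply Lemma~\ref{le:attract}.
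\end{proof}

\subsection{Multiplier-driven algorithm}
For $\HH$ as in~\eqref{eq:poly}, the third scheme updates $h$ together with a multiplier $y=(\lambda,\mu)$:
\begin{equation}\label{eq:mult}
\begin{aligned}
h^{k+1}&=h^k-\gamma_k\big(\widehat F^{N_k}(h^k)+A^\top y^k\big),\\
\lambda^{k+1}&=[\lambda^k+\gamma_kq(h^k)]_+,\\
\mu^{k+1}&=\mu^k+\gamma_kl(h^k).
\end{aligned}
\end{equation}
Here $f$ can vanish at points with $h=h^*$ and $y\ne y^*$. The squared distance to the KKT point, which is the Lyapunov function of~\cite{VC20}, then has no margin to absorb a bias. We tilt the ball slightly to create one. This yields \cite[Proposition IV.6]{VC20}, with a conclusion that also covers the multipliers.

\begin{proposition}\thmtitle{Multiplier-driven algorithm}\label{pr:mult}
Let $\HH$ be as in~\eqref{eq:poly}, let the LICQ hold at $h^*$, and let $x^*=(h^*,y^*)$ be a KKT point. For every $\epsilon>0$ there is $N_\epsilon$ with the following property. If $N_k\ge N_\epsilon$ for all large $k$ and the iterates $x^k=(h^k,y^k)$ of~\eqref{eq:mult} are a.s.\ bounded, then $\limsup_k\norm{x^k-x^*}\le\epsilon$ a.s. In particular, \eqref{eq:goal} holds.
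\end{proposition}
\begin{proof}
Take $\KK=\real^n\times\real^s_{\ge0}\times\real^t$ and, for $z=(h,y)$,
\[
G(z):=\big(F(h)+A^\top y,\,-g(h)\big).
\]
The terms containing $A$ cancel in $(z-z')^\top(G(z)-G(z'))$, leaving $(h-h')^\top(F(h)-F(h'))$. Thus $G$ is monotone and, by~\eqref{eq:kkt},
\begin{equation}\label{eq:f}
f(z)=(h-h^*)^\top\big(F(h)-F(h^*)\big)+\lambda^\top(-q(h^*)).
\end{equation}
Both summands are nonnegative on $\KK$. By Lemma~\ref{le:attract}, it suffices to find a trap inside $\BB_\epsilon$.

Set $a:=\norm A$ and $L:=1+\max_{\BB_\epsilon}\norm G$. With $w:=A^\top(y-y^*)$, define
\begin{align*}
\psi(z)&:=(h-h^*)^\top w,\\
p(z)&:=(F(h)+A^\top y)^\top w-aL\norm{h-h^*}.
\end{align*}
Let $z\in\BB_\epsilon$ and $\norm v\le\rho\le1$, and write $z^+=(h^+,y^+)$. Then
\[
\psi(z^+)-\psi(z)=(h^+-h)^\top w+(h^+-h^*)^\top A^\top(y^+-y).
\]
The projection does not act on $h$, so the first term is at most $-\gamma(F(h)+A^\top y)^\top w+\gamma\rho a\epsilon$. Since $\norm{z^+-z}\le L\gamma$, the second is at most $(\norm{h-h^*}+L\gamma)aL\gamma$. Hence
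\begin{equation}\label{eq:psi}
\psi(z^+)\le\psi(z)-\gamma\big(p(z)-a\rho\epsilon\big)+aL^2\gamma^2.
\end{equation}

Next consider the compact shell
\[
\Sc:=\{z\in\KK\mid\epsilon/2\le\norm{z-x^*}\le\epsilon\}.
\]
Suppose $z\in\Sc$ and $f(z)=0$. By~\eqref{eq:f} and~\eqref{eq:kkt}, $h=h^*$ and $\lambda_j=0=\lambda_j^*$ whenever $q_j(h^*)<0$. So $y-y^*$ is nonzero and supported on the active constraints, and the LICQ gives $w\ne0$. By~\eqref{eq:kkt}, $p(z)=\norm w^2>0$. Lemma~\ref{le:compact}, applied to $f$ and $p$ with a large $c=1/\theta$, now provides $\theta,\delta>0$ such that
\[
\theta a\le\tfrac12\qquad\text{and}\qquad f+\theta p\ge\delta\ \text{ on }\Sc.
\]

Finally, let $W(z):=\norm{z-x^*}^2+2\theta\psi(z)$. This is a quadratic form in $z-x^*$. Since $2|\psi(z)|\le a\norm{z-x^*}^2$,
\[
\tfrac12\norm{z-x^*}^2\le W(z)\le\tfrac32\norm{z-x^*}^2.
\]
Hence $\DD:=\{z\in\KK\mid W(z)\le\epsilon^2/2\}$ is a compact convex subset of $\BB_\epsilon$ containing $x^*$, and its points with $W=\epsilon^2/2$ lie in $\Sc$. Adding $2\theta$ times~\eqref{eq:psi} to~\eqref{eq:step} gives, on $\DD$,
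\[
W(z^+)\le W(z)-2\gamma\big(f(z)+\theta p(z)-2\rho\epsilon\big)+2L^2\gamma^2.
\]
By Lemma~\ref{le:level}, $\DD$ is a $\rho$-trap for any $\rho\in(0,1]$ with $2\rho\epsilon<\delta$.
\end{proof}

\begin{remark}\thmtitle{Role of bounded iterates}
The traps are built from the values of $G$ within distance $\epsilon$ of $x^*$. Thus $N_\epsilon$ and $d_\epsilon$ depend only on $\epsilon$, $B$, and the data of the VI, and not on a bound on the iterates. If $F$ has at most linear growth, boundedness need not be assumed at all. In that case $M_k^2\le\kappa(1+V_k)$ in~\eqref{eq:drift} for a constant $\kappa$. Lemma~\ref{le:rs}, applied to $V_k/\prod_{j<k}(1+\kappa\gamma_j^2)$ with $E_k=\kappa\gamma_k^2$, shows that $V_k$ converges a.s., so the iterates are a.s.\ bounded. \remend
\end{remark}

\subsection{Sample sizes and accuracy}
Under strong monotonicity, the margin $\rho$ of the ball can be read off directly.

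\begin{corollary}\thmtitle{Explicit sample sizes}\label{co:samples}
Let $F$ be strongly monotone with constant $c_F$, and let each $C_i(h,\cdot)$ take values in an interval of length $\Delta$, which may depend on $i$ and $h$. For~\eqref{eq:proj}, put $\sigma=1$. For~\eqref{eq:pen}, assume a.s.\ bounded iterates, fix $c_d>1$ and $c\ge c_d\norm{F(h^*)}^2/(4c_F\epsilon^2)$, and put $\sigma=1-1/c_d$. In both cases~\eqref{eq:goal} holds if, for all large $k$,
\[
N_k>\frac n\alpha\Big(\frac{\Delta}{\sigma c_F\epsilon}\Big)^2.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{le:bias}, \eqref{eq:bias} holds with this $\Delta$. Let $h\in\Sc_\epsilon$ and $r:=\dist(h,\HH)$, which is zero for~\eqref{eq:proj}. As $(\Pi_\HH(h)-h^*)^\top F(h^*)\ge0$, we have
\[
f(h)\ge c_F\epsilon^2-r\norm{F(h^*)}+cr^2\ge\sigma c_F\epsilon^2.
\]
So $\BB_\epsilon$ is a $\rho$-trap for every $\rho<\sigma c_F\epsilon$. Since the $N_k$ are integers, Lemma~\ref{le:attract} applies once $\rho$ is close enough to this value.
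\end{proof}

For~\eqref{eq:pen}, the bound in \cite[Corollary IV.10]{VC20} equals the one above multiplied by $\frac{45\pi}{4}(h_+/\epsilon)^2$, where $h_+\ge\sup_k\norm{h^k-h^*}$. Our threshold for $c$ is the value produced by the proof of \cite[Corollary IV.8]{VC20}; the statement there lacks the factor $1/(2c_F\epsilon^2)$. Those corollaries also give closed-form thresholds for~\eqref{eq:mult}. We make no claim about these, as our $N_\epsilon$ for~\eqref{eq:mult} also depends on the constraints through $\delta$.

\section{Conclusions}\label{sec:concl}
The convergence of the three SA schemes of~\cite{VC20} follows from one fact: for a monotone map, the squared distance to a trap is an almost supermartingale when the bias is below the margin of the trap. The CVaR enters only through~\eqref{eq:bias}, so the proofs carry over to any estimator with bounded errors and uniformly small bias. A natural next step is to find the best margin for the multiplier-driven algorithm.

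\end{document}
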